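# Learning When to Stop Sampling: The Sharp Cost of Certifying an Ascent Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping policy for an anytime algorithm can be improved by following the gradient of its reward per unit time. We ask how many iid instances a learner must process before it can name an ascent direction with confidence $1-\delta$. We assume known bounds on the $p$-th moments of the thinking time and the excess reward, for some $p\in[2,\infty]$, a lower bound on the mean time, and a finite norm of the policy's score. We give a rule whose expected sample size has leading term $(2+\eta)\big(\log(1/\delta)+\log\log(e/\gamma)\big)/\gamma^2$, for any chosen $\eta>0$, where $\gamma$ is an explicit norm of the gradient. For every such policy, the constant $2$ is optimal in the worst case over environments when $\delta$ and $\gamma$ are small. The norm depends on whether the learner must follow the policy while sampling, and the price of having to follow it can be arbitrarily large. For $p=2$ and a learner that may explore, the order $\log(1/\delta)/\gamma^2$ is also necessary in each individual environment that has a small gradient and slack in its variance bound.

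## 1. Introduction and Motivation

A cascade of classifiers inspects a stream of images. After each stage, it may either commit to an answer or spend more time. Its designer wants to adjust the thresholds so that it gives more correct answers per second, and wants evidence that an adjustment points the right way before making it. Small gradients call for large batches, but the size of the gradient is unknown. The batch size must therefore be chosen from the data.

Póczos et al. (2009) proposed such a rule for bounded rewards, times and scores: sample until the estimated gradient is three times as long as a Hoeffding radius. Their Theorem 2 asserts that the estimate then has a positive inner product with the true gradient, with probability $1-\delta$. They give no bound on the batch size. Their argument also applies a fixed-sample inequality at a random time, and Section 3.4 shows that the assertion needs a correction.

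This paper gives a valid rule and determines the optimal worst-case cost, including its leading constant, for each policy. We treat two protocols. An *on-policy* learner processes every instance with the policy being evaluated. An *exploring* learner may quit at any stage, on the basis of what it has seen so far. In both cases our rule satisfies

$$
\mathbb E N\le (2+\eta)\frac{\Lambda(\gamma)}{\gamma^2}+\text{lower-order terms as }\gamma\to0,
\qquad
\Lambda(\gamma)=\log\frac1\delta+\log\log\frac e\gamma .
$$

Here $\gamma$ measures the gradient in a norm dual to an $L^a$ norm of the policy's score. We assume this $L^a$ norm is finite. The exponent $a$ is determined by the protocol and by the order $p$ of the known moment bounds:

| Protocol | General $p$ | Bounded, $p=\infty$ | Finite variance, $p=2$ |
|---|---|---|---|
| On-policy | $a=2p/(p-2)$ | $a=2$ (Fisher information) | $a=\infty$ (range of the score) |
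| Exploring | $a=p/(p-1)$ | $a=1$ (total variation) | $a=2$ (Fisher information) |

For small $\delta$ and $\gamma$, no rule improves the constant $2$ over all environments. This lets us compare exploration with *every* on-policy rule. On suitable environments with small gradients, exploration saves a factor exponential in the parameter of a two-stage sigmoid policy, even when rewards and times are bounded. Under finite variance it can save a factor of order $K^2$, where $K$ is the number of stages.

Section 2 fixes the model. Section 3 develops the rule, the lower bounds and the examples. We first describe the closest earlier work.

**Related work:** Dagum et al. (2000) and Mnih et al. (2008) give stopping rules for estimating a bounded scalar mean to a relative accuracy. Our use of a pilot run to size the main batch follows the former. Bollapragada et al. (2018) choose gradient batches by an inner product test, and Papini et al. (2022) choose them to make policy updates safe. The time-uniform bounds of Wang and Ramdas (2023) and Whitehouse et al. (2024) hold under weak moment assumptions. Bounds of this kind can repair the rule of Póczos et al., but the repaired rule is on-policy and is subject to our on-policy lower bound.

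For scalar exponential families, the two terms of $\Lambda$ and their constants go back to Wald (1945), Farrell (1964), and Robbins and Siegmund (1974). Agrawal et al. (2026) and Degenne and Serré (2026) develop general theories, in terms of Kullback–Leibler quantities, for a given data stream or a finite set of arms. In our problem the experiments are themselves stopping rules, and the target is the gradient of a ratio. To our knowledge, its sharp cost and the resulting comparison of the two protocols are new.

Several ingredients are borrowed. Sampling in proportion to the absolute derivative of a distribution is the weak-derivative method (Pflug, 1996), and Papini et al. (2024) optimize behaviour policies for gradient estimation. Our test is insensitive to pilot errors to first order, as in Chernozhukov et al. (2018), and it uses an inequality of Delyon (2009). The lower bounds use the multiscale argument of Farrell (1964) and Chen and Li (2015), and convex geometry in the spirit of Elfving (1952). Efron and Johnstone (1990) express Fisher information through hazards, which is the idea behind Section 3.5.

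## 2. Formal Definition of the Problem

An instance is a random tuple $(Y_k,\tau_k,R_k)_{k\le K}$. Running stage $k$ takes time $\tau_k\ge0$ and reveals $Y_k$. Quitting there yields the reward $R_k$. Instances are iid, and we call their law the *environment*.

Fix $\theta\in\mathbb R^d$. The policy quits at stage $k$ with probability $q_k$, a known function of $Y_1,\dots,Y_k$ that is differentiable in $\theta$, with $q_K=1$. For an observation sequence $y$, let

$$
S_k=\prod_{i<k}(1-q_i),\qquad \pi_k=S_kq_k,\qquad s_k=\nabla_\theta\log\pi_k ,
$$

with $s_k=0$ if $\pi_k=0$. Both $\pi_k$ and $s_k$ are known after stage $k$, and $\sum_k\pi_ks_k=0$.

Let $L$ be the stage at which the policy quits. Put $R=R_L$, $T=\sum_{k\le L}\tau_k$ and $s=s_L$. Expectations and norms $\|\cdot\|_p$ of these variables refer to the policy. Define

$$
t=\mathbb ET,\qquad \rho=\frac{\mathbb ER}{t},\qquad g=\mathbb E[(R-\rho T)s],\qquad \beta=\frac{\mathbb E[Ts]}t .
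$$

Under the usual interchange of derivative and expectation (Williams, 1992), the gradient of the reward rate $\rho$ is $G=g/t$. We take this formula as the definition of $G$.

For known $p\in[2,\infty]$ and $M\ge1$, let $\mathcal M_p$ be the class of environments with

$$
t\ge1,\qquad \|T\|_p\le M,\qquad \|R-\rho T\|_p\le1 . \tag{1}
$$

The two constants $1$ fix the units of time and reward. After rescaling, the bounded environments of Póczos et al. lie in $\mathcal M_\infty$.

A *rule* processes a random number $N$ of instances and returns a direction $U$. It is *$\delta$-valid* if

$$
\mathbb P(N<\infty,\ \langle U,G\rangle\le0)\le\delta
$$

for every environment in $\mathcal M_p$ with $G\ne0$.

We next define the size of the gradient. Write $\bar s_k=(s_k,1)$, $\bar g=(g,0)$ and $\bar\beta=(\beta,1)$. For $f=(f_k)_{k\le K}$, let $\|f\|_{a,y}$ be the $L^a$ norm under the distribution $(\pi_k(y))_k$. With $a$ taken from the table, set

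$$
\Phi_a(u,c)=\sup_y\big\|\langle u,s\rangle+c\big\|_{a,y},\qquad (u,c)\in\mathbb R^d\times\mathbb R .
$$

This function depends only on the policy, and we assume it is finite. It satisfies $\Phi_a(u,c)\ge|c|$. We remove parameter directions orthogonal to all scores, assuming that at least one direction remains. Then $\Phi_a$ is a norm.

A *gauge* is any norm $\Phi\ge\Phi_a$ with $\Phi(0,1)=1$. The smallest gauge is $\Phi_a$, but a larger one may be easier to compute. The *signal* is

$$
\gamma=\max\big\{\langle u,g\rangle:\ \Phi(u,-\langle u,\beta\rangle)\le1\big\}. \tag{2}
$$

It is positive exactly when $G\neq0$. Let $\Phi^*$ be the dual norm. Since $a\ge p/(p-1)$, Hölder's inequality and (1) give

$$
\gamma\le\Phi^*(\bar g)\le1,\qquad \Phi^*(\bar\beta)\le\Phi^*(t\bar\beta)\le M. \tag{3}
$$

Finally, choose a norm $|\cdot|_E\ge\Phi^*$ that comes from an inner product, and let

$$
D=\sup_y\big\||\bar s|_E\big\|_{a,y}^2\ \ge1 .
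$$

Any upper bound on this supremum may be used in its place. The constant $D$ affects only lower-order terms.

One can always arrange $D\le2(d+1)^2$. By John's theorem (John, 1948), we may take $\Phi^*\le|\cdot|_E\le\sqrt{d+1}\,\Phi^*$. Let $z$ be standard Gaussian for the dual Euclidean norm. Then $|v|_E\le\sqrt2\,\mathbb E|\langle z,v\rangle|$ for every $v$, and Minkowski's inequality gives $\sqrt D\le\sqrt2\,\mathbb E\Phi(z)\le\sqrt2(d+1)$.

## 3. Certifying Ascent Directions

The rule uses pilot batches to propose a direction and to estimate $\gamma$. It then spends most of its instances testing that one direction.

### 3.1. Sampling the Gradient

Let $f_k$ be a vector in a Euclidean space, known after stage $k$, such that $\||f|\|_{a,y}\le1$ for every $y$. Let $F$ be a linear combination of reward and total time, and let $F_k$ be its value upon quitting at stage $k$. We want to estimate $\mathbb E[Ff_L]$.

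An on-policy learner uses the weight $w=f_L$. Here $1/p+1/a=1/2$, so Hölder's inequality gives $\mathbb E|Fw|^2\le\|F\|_p^2$.

An exploring learner computes

$$
\nu_k=\pi_k|f_k|^a .
$$

These numbers sum to at most one along every observation sequence, and $\nu_k$ is available after stage $k$. They can therefore be used as quitting probabilities without seeing the future. The learner draws a uniform number in $(0,1)$ and quits at the first $k$ for which $\nu_1+\dots+\nu_k$ reaches it. It then uses the weight $w=f_k/|f_k|^a$. If there is no such $k$, it uses $w=0$.

The weighted observation has mean

$$
\mathbb E\sum_{k:f_k\ne0}\nu_kF_k\frac{f_k}{|f_k|^a}=\mathbb E[Ff_L]
$$

and second moment $\mathbb E[F^2|f_L|^{2-a};f_L\ne0]$. For $p=2$, this is at most $\|F\|_2^2$. For $p>2$, apply Hölder's inequality with exponents $p/2$ and $p/(p-2)$. Since $(2-a)p/(p-2)=a$, the second moment is at most $\|F\|_p^2$. We have shown:

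**Proposition 1.** *In either protocol, one instance yields a weight $w$ such that, for every linear combination $F$ of reward and time, the observed $Fw$ has mean $\mathbb E[Ff_L]$ and second moment at most $\|F\|_p^2$.*

### 3.2. The Quality of the Pilot Estimates

Apply Proposition 1 to $f=\bar s/\sqrt D$, with the norm $|\cdot|_E$, on $m$ instances. Let $\hat\Delta_R$ and $\hat\Delta_T$ be the averages of the observed $\sqrt D\,Rw$ and $\sqrt D\,Tw$. Denote their last coordinates by $\hat r$ and $\hat t$, and set

$$
\hat\rho=\hat r/\hat t,\qquad (\hat\beta,1)=\hat\Delta_T/\hat t,\qquad (\hat g,0)=\hat\Delta_R-\hat\rho\hat\Delta_T .
$$

If $\hat t=0$, set all three estimates to zero. The errors

$$
e_1=\hat\Delta_R-\rho\hat\Delta_T-\bar g,\qquad e_2=\hat\Delta_T-t\bar\beta
$$

satisfy $\mathbb E(|e_1|_E^2+|e_2|_E^2)\le2DM^2/m$.

Fix $\zeta\in(0,1]$ and put $\alpha=\zeta/(4M)$. Outside an event of probability $32DM^4/(m\zeta^2)$, both errors have $\Phi^*$-norm at most $\alpha$. Since $\Phi(0,1)=1$, their last coordinates are then at most $\alpha$ in absolute value. Hence $\hat t\ge1/2$, and (3) gives

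$$
\begin{aligned}
|\hat\rho-\rho|&\le2\alpha\le\zeta,\\
\Phi^*(\hat\beta-\beta,0)&=\Phi^*\big(e_2-(\hat t-t)\bar\beta\big)/\hat t\le2\alpha(1+M)\le\zeta,\\
\Phi^*(\hat g-g,0)&=\Phi^*\big(e_1-(\hat\rho-\rho)\hat\Delta_T\big)\le\alpha+2\alpha(M+\alpha)\le\zeta .
\end{aligned}
$$

We need higher confidence for the pair $(\hat\rho,\hat\beta)$, and obtain it by the median device of Nemirovski and Yudin (1983). Measure distances between pairs by the larger of the two norms above. Form $\lceil8\ell\rceil$ independent estimates, each within $\zeta/3$ of the truth with probability at least $3/4$. Select one that lies within $2\zeta/3$ of more than half of the estimates, or an arbitrary one if none does.

By Hoeffding's inequality, more than half of the estimates are within $\zeta/3$ of the truth with probability at least $1-e^{-\ell}$. On that event a suitable estimate exists, and every suitable estimate is within $\zeta$ of the truth. This gives:

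**Proposition 2.** *Let $\zeta,\xi\in(0,1]$ and $\ell\ge1$. In every environment of $\mathcal M_p$:*

1. *$O(DM^4\ell/\zeta^2)$ instances yield $|\hat\rho-\rho|\le\zeta$ and $\Phi^*(\hat\beta-\beta,0)\le\zeta$, with probability at least $1-e^{-\ell}$.*
2. *$O(DM^4/(\xi\zeta^2))$ instances yield $\Phi^*(\hat g-g,0)\le\zeta$, with probability at least $1-\xi$.*

### 3.3. A Stopping Rule with the Optimal Constant

The test uses the function $\psi(x)=\log(1+x+x^2/3)$. It satisfies

$$
\psi(x)\ge x-x^2/6,\qquad \psi(x)^2\le\tfrac43x^2 . \tag{4}
$$

The first inequality is Delyon's. It holds because $\psi(x)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. The second follows from $|\psi'|\le2/\sqrt3$.

Fix $\xi\in(0,1/100]$. For $j=1,2,\dots$, put

$$
\varepsilon_j=2^{-j},\qquad \ell_j=\log(1/\delta)+(1+\xi)\log j+\xi^{-3}.
$$

Round $j$ has three steps, each using fresh instances.

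1. Obtain $(\hat\rho,\hat\beta)$ from Proposition 2(1), with $\ell=\ell_j$ and $\zeta=\xi\sqrt{\varepsilon_j}/M$.
2. Obtain $\hat g$ from Proposition 2(2), with $\zeta=\xi\varepsilon_j$. Let $u$ attain
$$
\hat\gamma=\max\{\langle u,\hat g\rangle:\ \Phi(u,-\langle u,\hat\beta\rangle)\le1\}.
$$
If $\hat\gamma<\varepsilon_j$, go to the next round.
3. Apply Proposition 1 with $f_k=\langle u,s_k-\hat\beta\rangle$ to
$$
n=\left\lceil\frac{2\ell_j}{(1-12\xi)\hat\gamma^2}\right\rceil
$$
instances. Let $Z_1,\dots,Z_n$ be the observed values of $(R-\hat\rho T)w$. Stop and return $U=u$ if
$$
\sum_{i=1}^n\psi(\hat\gamma Z_i)\ \ge\ \ell_j+n\hat\gamma^2\Big(\xi+\frac{(1+\xi)^2}3\Big). \tag{5}
$$
Otherwise go to the next round.

**Probability of a wrong direction.** Condition on the pilots of round $j$. Suppose that Step 1 achieved its stated accuracy and that Step 3 is run. Since $\mathbb E[R-\rho T]=0$, Proposition 1 gives

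$$
\mathbb EZ_1=\langle u,g\rangle+t(\rho-\hat\rho)\langle u,\beta-\hat\beta\rangle .
$$

The bias is a product of two pilot errors, which is why Step 1 can be short. The constraint on $u$ implies $|\langle u,v\rangle|\le\Phi^*(v,0)$ for every $v$. Using $t\le M$ and $\hat\gamma\ge\varepsilon_j$, we obtain

$$
|\mathbb EZ_1-\langle u,g\rangle|\le\xi\hat\gamma,\qquad
\mathbb EZ_1^2\le(1+M|\hat\rho-\rho|)^2\le(1+\xi)^2 . \tag{6}
$$

If $\langle u,g\rangle\le0$, it follows that

$$
\mathbb Ee^{\psi(\hat\gamma Z_1)}\le\exp\Big(\hat\gamma^2\big(\xi+(1+\xi)^2/3\big)\Big).
$$

By Markov's inequality, (5) then has probability at most $e^{-\ell_j}$. Add the probability that Step 1 is inaccurate, and sum over rounds. The probability of ever returning a wrong direction is at most

$$
\sum_j2e^{-\ell_j}\le2\delta(1+1/\xi)e^{-\xi^{-3}}\le\delta .
$$

**Power of a test.** Call a round *good* if both pilots achieve their stated accuracy. Given that a round is reached, it is good with probability at least $1-2\xi$.

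Suppose Step 3 is run in a good round. Then $\langle u,g\rangle\ge(1-\xi)\hat\gamma$, so $\mathbb EZ_1\ge(1-2\xi)\hat\gamma$. By (4) and (6), the mean of the left side of (5) exceeds the right side by at least

$$
n\hat\gamma^2\Big(1-3\xi-\frac{(1+\xi)^2}2\Big)-\ell_j
\ \ge\ n\hat\gamma^2\Big(\frac12-5\xi\Big)-\ell_j
\ \ge\ \xi n\hat\gamma^2 .
$$

The variance of the left side is at most $2n\hat\gamma^2$. By Chebyshev's inequality, (5) fails with probability at most

$$
\frac2{\xi^2n\hat\gamma^2}\le\frac1{\xi^2\ell_j}\le\xi .
$$

**Size of a test.** Assume $G\ne0$, and let $u^*$ attain (2). In a good round, the triangle inequality gives $\Phi(u^*,-\langle u^*,\hat\beta\rangle)\le1+\xi$. Thus $u^*/(1+\xi)$ is feasible in Step 2, and

$$
\hat\gamma\ge\frac\gamma{1+\xi}-\xi\varepsilon_j .
$$

This has two consequences in a good round. If Step 3 is run, then $\hat\gamma\ge\gamma/(1+\xi)^2$. If $\varepsilon_j\le\gamma/2$, then Step 3 is run.

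**Total cost.** Let $j_*$ be the first round with $\varepsilon_j\le\gamma/2$, and put $\ell_*=\ell_{j_*}$. Then $\varepsilon_{j_*}>\gamma/4$ and $j_*\le2\log(e/\gamma)$, so

$$
\ell_*\le(1+\xi)\Lambda(\gamma)+\xi^{-3}+2 . \tag{7}
$$

Every round from $j_*$ onwards ends the procedure with conditional probability at least $1-3\xi$. Round $j_*+i$ is therefore reached with probability at most $(3\xi)^i$. Also $\ell_{j_*+i}\le(1+i)\ell_*$, and any test in round $j$ uses at most $4\ell_j/\varepsilon_j^2$ instances.

We split the expected cost into four parts. Constants in $O(\cdot)$ are absolute.

- *Tests in good rounds $j\le j_*$.* Each stops the procedure with probability at least $1-\xi$, so their expected number is at most $1/(1-\xi)$. Their expected cost is at most
$$
\frac1{1-\xi}\Big(1+\frac{2(1+\xi)^4\ell_*}{(1-12\xi)\gamma^2}\Big)=(2+O(\xi))\frac{\ell_*}{\gamma^2}.
$$
- *Tests in the other rounds $j\le j_*$.* These cost at most $\sum_{j\le j_*}8\xi\ell_*/\varepsilon_j^2=O(\xi\ell_*/\gamma^2)$.
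- *Tests after round $j_*$.* These cost at most $64\ell_*\gamma^{-2}\sum_{i\ge1}(1+i)(12\xi)^i=O(\xi\ell_*/\gamma^2)$.
- *Pilots.* In round $j$ they use at most $C'D(\ell_j/\varepsilon_j+\varepsilon_j^{-2})$ instances, where $C'$ depends only on $\xi$ and $M$. The same geometric sums bound their total by $O\big(C'D(\ell_*/\gamma+\gamma^{-2})\big)$.

Substituting (7) and taking $\xi$ small in terms of $\eta$ establishes the main result.

**Theorem 3.** *Fix $p\in[2,\infty]$, either protocol, a gauge for that protocol, and $\eta>0$. For a suitable $\xi=\xi(\eta)$ and every $\delta\in(0,1)$, the rule above is $\delta$-valid. In every environment of $\mathcal M_p$ with $G\ne0$, it stops almost surely, satisfies $\langle U,G\rangle>0$ with probability at least $1-\delta$, and has*

$$
\mathbb EN\le(2+\eta)\frac{\Lambda(\gamma)}{\gamma^2}+CD\Big(\frac1{\gamma^2}+\frac{\Lambda(\gamma)}\gamma\Big), \tag{8}
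$$

*where $C$ depends only on $\eta$ and $M$.*

For a fixed policy and gauge, the second term of (8) is $o(\Lambda(\gamma)/\gamma^2)$ as $\gamma\to0$, uniformly in $\delta$.

### 3.4. How Many Instances Are Necessary

In this section $\Phi=\Phi_a$. We first construct hard environments for an arbitrary policy.

**The environments.** Fix $\xi\in(0,1/100]$ and a direction $u$ with $\Phi_a(u,0)=1$. Put $f_k=\langle u,s_k\rangle$, and choose $y$ with $\|f\|_{a,y}\ge1-\xi$.

In the environment $P_x$, where $|x|\le\xi$, every instance has observation sequence $y$. The first stage takes time one and the other stages take no time, so $T\equiv1$ and $\beta=0$. The rewards are $R_k=h_k\chi_k$, where $\|h\|_{p,y}=1-\xi$ and $\chi_k$ is a random sign with mean $x\mu_k$, $|\mu_k|\le1$. Since $\|R-\rho\|_p\le(1-\xi)(1+|x|)\le1$, this environment is in $\mathcal M_p$. Its gradient is

$$
g=xg_1,\qquad g_1=\sum_k\pi_kh_k\mu_ks_k .
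$$

We choose $h$ and $\mu$ to make Hölder's inequality an equality.

- *Exploring protocol.* Choose $h$ with $\sum_k\pi_kh_kf_k=(1-\xi)\|f\|_{a,y}$. Take $\mu_k=1$, use the same sign at all stages, and put $\kappa=1$. An instance reveals at most this one sign.
- *On-policy protocol.* Choose $h$ with $\|hf\|_{2,y}=(1-\xi)\|f\|_{a,y}$. Take $\mu_k=h_kf_k/\max_i|h_if_i|$, use independent signs, and put $\kappa=\sum_k\pi_k\mu_k^2$. An instance reveals at most $(L,\chi_L)$.

A sign with mean $x$ has relative entropy at most $x^2/(2(1-x^2))$ from a fair sign. So in both protocols, for the information revealed by one instance,

$$
\mathrm{KL}(P_x\|P_0)\le(1+\xi)\frac{\kappa x^2}2,\qquad
\langle u,g_1\rangle\ge(1-\xi)^2\sqrt\kappa . \tag{9}
$$

**A valid rule rarely stops under $P_0$.** For $x>0$ and any $n$, validity gives

$$
P_x(N\le n,\langle U,g_1\rangle\le0)\le\delta,\qquad
P_{-x}(N\le n,\langle U,g_1\rangle\ge0)\le\delta .
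$$

Letting $x\to0$ and then $n\to\infty$, we find

$$
P_0(N<\infty)\le2\delta. \tag{10}
$$

**This probability must be shared among many scales.** Take $x_0\le\xi$ and define

$$
I=\lfloor\log_2(1/x_0)\rfloor,\qquad \ell=\log(I/\delta),\qquad x_i=2^{-i}x_0,\qquad n_i=\frac1{\kappa x_i^2}\quad(1\le i\le I).
$$

We claim that, if $\delta$ is small enough in terms of $\xi$, then some $i$ satisfies

$$
\mathbb E_{x_i}N\ge(2-O(\xi))\,\ell n_i. \tag{11}
$$

We may assume $\mathbb E_{x_i}N\le2\ell n_i$ for all $i$. Consider the events

$$
A_i=\{\xi^2n_i<N\le2\ell n_i/\xi\}.
$$

By (9), (10) and Pinsker's inequality, $P_{x_i}(N\le\xi^2n_i)\le2\delta+\xi$. Markov's inequality then gives $P_{x_i}(A_i)\ge1-2\delta-2\xi$.

Since $n_{i+1}=4n_i$, at most $J=1+\log_4(2\ell/\xi^3)$ of these events occur together. By (10), some $i$ has $P_0(A_i)\le2\delta J/I=2Je^{-\ell}$. Apply Wald's identity to the log-likelihood ratio at time $N$, and Jensen's inequality on $A_i$ and on its complement. This yields

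$$
\mathbb E_{x_i}N\cdot\frac{1+\xi}{2n_i}
\ \ge\ P_{x_i}(A_i)\log\frac1{P_0(A_i)}-\log2
\ \ge\ (1-2\delta-2\xi)\big(\ell-\log(2J)\big)-\log2 .
$$

As $\ell\ge\log(1/\delta)$, claim (11) follows for small $\delta$.

By (9), $n_i\ge(1-\xi)^4/\langle u,g\rangle^2$ in the environment $P_{x_i}$. Its signal is $\gamma=x_i\gamma_1$ for a fixed $\gamma_1>0$, and $\gamma_1\le1$ by Hölder's inequality. If $x_0\le\gamma_1$, then $x_0^3\le\gamma\le x_0$ and $\Lambda(\gamma)\le\ell+2$. Finally, $\langle u,g\rangle\le\gamma$ by (2). Choosing $\xi$ small gives:

**Theorem 4.** *For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Fix $p\in[2,\infty]$, either protocol, a policy with $\Phi_a$ finite, and $u$ with $\Phi_a(u,0)=1$. For every sufficiently small $x_0$, every $\delta\le\delta_0$ and every $\delta$-valid rule, some environment in $\mathcal M_p$ has $T\equiv1$, $\gamma\in[x_0^3,x_0]$, $\langle u,g\rangle>0$, and*

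$$
\mathbb EN\ge(2-\eta)\frac{\Lambda(\gamma)}{\langle u,g\rangle^2}\ge(2-\eta)\frac{\Lambda(\gamma)}{\gamma^2}.
$$

Inequality (10) also shows why the rule of Póczos et al. must be changed. Take two stages, $q_1=1/(1+e^{-\theta})$ at $\theta=0$, $T\equiv1$ and $R=s\chi$, where $\chi$ is a sign with mean $x$. Their estimate $\hat G_n$ is the average of $\chi/4$ minus the product of the averages of $R$ and $s$. At $x=0$, the law of the iterated logarithm gives $\limsup_n\sqrt n|\hat G_n|=\infty$ almost surely. Their threshold is $O(n^{-1/2})$, so their rule stops almost surely. This violates (10) for every $\delta<1/2$.

**A bound for each environment.** Theorem 4 concerns the worst case. For $p=2$ and the exploring protocol, we can say more. Take any $P\in\mathcal M_2$ with $\|R-\rho T\|_2\le1/2$ and $0<\gamma\le1/(16M)$. We will reverse its gradient by adding instances of total probability $\varepsilon=64\gamma^2$.

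By (2), $\gamma$ is the norm of $\bar g$ restricted to the hyperplane orthogonal to $\bar\beta$. The Hahn–Banach theorem therefore gives $\lambda$ with $\Phi^*(\bar g-\lambda\bar\beta)=\gamma$. Pairing this vector with $(0,1)$ shows that $|\lambda|\le\gamma$. Put

$$
\bar\beta'=(1-\varepsilon)\bar\beta+\varepsilon(0,1),\qquad v=\bar g-\lambda\bar\beta' .
$$

By (3) and $\Phi^*(0,1)\le1$, we have $\Phi^*(v)\le\gamma(1+\varepsilon(M+1))<2\gamma$.

Consider the set of vectors $\sum_k\pi_k(y)h_k\bar s_k(y)$, over all $y$ and all $h$ with $\|h\|_{2,y}\le1$. Its support function is $\Phi_2$, so its convex hull contains the open unit ball of $\Phi^*$. Hence there is a random pair $(y,h)$, taking finitely many values, with

$$
\mathbb Eh_L^2\le1,\qquad \mathbb E[h_L\bar s_L]=\frac v{2\gamma}.
$$

Let $P'$ be the environment with these observations, total time $t$ spent in the first stage, and rewards $R_k=\rho t-2\gamma h_k/\varepsilon$. For the mixture $Q=(1-\varepsilon)P+\varepsilon P'$,

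$$
\mathbb E_Q[T\bar s]=t\bar\beta',\qquad
\mathbb E_Q[(R-\rho T)\bar s]=(1-\varepsilon)\bar g-v=-\varepsilon\bar g+\lambda\bar\beta' .
$$

The last coordinates give $t_Q=t$ and $\rho_Q=\rho+\lambda/t$. It follows that $g_Q=-\varepsilon g$. Moreover $Q\in\mathcal M_2$, because under $Q$ we have $\|T\|_2\le M$ and

$$
\|R-\rho_QT\|_2\le\frac12+\frac{2\gamma}{\sqrt\varepsilon}+\gamma M<1 .
$$

Let $n=\lfloor\log(1/\delta)/(4\varepsilon)\rfloor$ and $A=\{N\le n,\langle U,g\rangle>0\}$. A valid rule has $\delta\ge Q(A)\ge(1-\varepsilon)^nP(A)$. Since $\varepsilon\le1/4$, this gives $P(A)\le\sqrt\delta$, and so $P(N\le n)\le\delta+\sqrt\delta$. For $\delta\le1/100$ we conclude that $\mathbb EN\ge\log(1/\delta)/(5\varepsilon)$. In summary:

**Theorem 5.** *Let $p=2$, $\Phi=\Phi_2$ and $\delta\le1/100$. In every environment of $\mathcal M_2$ with $\|R-\rho T\|_2\le1/2$ and $0<\gamma\le1/(16M)$, every $\delta$-valid rule, exploring or not, has*

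$$
\mathbb EN\ge\frac{\log(1/\delta)}{320\,\gamma^2}.
$$

### 3.5. Sigmoid Policies

Suppose $\nabla q_k=q_k(1-q_k)\phi_k$, where $|\phi_k|\le1$ in the standard Euclidean norm. This covers any sigmoid of a function whose parameter gradient has norm at most one. Then

$$
s_k=(1-q_k)\phi_k-\sum_{i<k}q_i\phi_i
$$

whenever $\pi_k>0$. The range of this score can grow with $K$. We show that its second moment does not.

Consider $f_k=Vs_k+f_0$, where the linear map $V$ has operator norm $|V|$ and $|V|^2+|f_0|^2\le1$. Put

$$
z_k=f_0-V\sum_{i<k}q_i\phi_i,\qquad b_k=S_k(|z_k|^2+|V|^2),\qquad \nu_k=\pi_k|f_k|^2 .
$$

Expanding the squares gives

$$
\nu_k+b_{k+1}=S_k\big(|z_k|^2+q_k(1-q_k)|V\phi_k|^2+(1-q_k)|V|^2\big)\le b_k . \tag{12}
$$

Therefore $\sum_k\nu_k\le b_1\le1$. Taking $f=\langle u,s\rangle+c$ shows that the Euclidean norm is a gauge for $a=2$. Taking $f=\bar s/\sqrt2$ shows that we may use $D=2$. For this gauge, (2) and (3) give

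$$
\gamma^2=g^\top(\mathrm{Id}+\beta\beta^\top)^{-1}g\ \ge\ \frac{|g|^2}{1+|\beta|^2}\ \ge\ \frac{|G|^2}{M^2}.
$$

Inequality (12) also controls the time spent exploring. The number $b_k$ is known before stage $k$ is run, so the sampler of Section 3.1 can be implemented as follows. Enter stage one with probability $b_1$. After stage $k$, quit with the usual weight with probability $\nu_k/b_k$, and continue with probability $b_{k+1}/b_k$. In all other cases abandon the instance with weight zero.

Stage $k$ is then run with probability $b_k$. Writing $H_k=\sum_{i<k}q_i$, we have $b_k\le S_k(2+H_k^2)$. Also $S_k\le e^{-H_k}$, so $\mathbb P(H_L>x)\le e^{-x}$ and $\mathbb EH_L^4\le24$. The expected time per instance is thus

$$
\mathbb E\sum_k\tau_kb_k\le\mathbb E[T(2+H_L^2)]\le(2+\sqrt{24})M<7M .
$$

Theorem 3 now yields:

**Corollary 6.** *For a sigmoid policy with $|\phi_k|\le1$, bound (8) holds with $D=2$ and with $\gamma$ replaced by $|G|/M$, both for the on-policy rule on $\mathcal M_\infty$ and for the exploring rule on $\mathcal M_2$. For given $M$, this bound depends on neither $K$ nor $d$. In both cases the expected total thinking time is at most $7M\,\mathbb EN$.*

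### 3.6. Two Toy Problems

Let $a_{\rm on}$ and $a_{\rm ex}$ be the exponents of the two protocols, and suppose $\Phi_{a_{\rm on}}$ is finite. Given an on-policy rule, take the hard environments that Theorem 4 supplies for a direction $u$.

On these environments, the signal for the exploring protocol is at least $\langle u,g\rangle/\Phi_{a_{\rm ex}}(u,0)$. It is also at least the on-policy signal, and it tends to zero with $x_0$. Theorems 3 and 4 therefore show that, as $\eta$, $\delta$ and $x_0$ become small, the on-policy rule needs at least

$$
(1-o(1))\left(\frac{\Phi_{a_{\rm on}}(u,0)}{\Phi_{a_{\rm ex}}(u,0)}\right)^2 \tag{13}
$$

times as many instances in expectation as our exploring rule.

**A nearly deterministic policy.** Let $p=\infty$, $K=2$ and $q_1=q=1/(1+e^{-\theta})$. Then

$$
\Phi_2(1,0)=\sqrt{q(1-q)},\qquad \Phi_1(1,0)=2q(1-q).
$$

The squared ratio in (13) is $1/(4q(1-q))\ge e^{|\theta|}/4$.

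Suppose further that $T\equiv1$ and that the mean rewards of the two stages differ by a fixed $\Delta\ne0$. The gradient has size $q(1-q)|\Delta|$, which vanishes as the policy approaches its deterministic optimum. The exploring signal stays equal to $|\Delta|/2$, and we may take $D\le8$. The expected batch size therefore stays bounded along the whole approach.

**A long cascade.** Let $p=2$ and $q_k=1/(1+e^{-\theta y_k})$ for $k<K$, with $y_k\in[-1,1]$ and $\theta=0$. Section 3.5 gives $\Phi_2(1,0)\le1$. The sequence $y_k\equiv1$ gives $\Phi_\infty(1,0)\ge(K-1)/2$. The squared ratio in (13) is thus at least $(K-1)^2/4$. The hard environments in this example put their rewards at a rarely reached stage, and their gradients are exponentially small in $K$.

## 4. Discussion and Conclusion

The rule requires the bounds in (1) to be known, and the constant $C$ in (8) is large. It returns the maximizer of Step 2, which is generally not the plain gradient estimate. Evaluating the smallest gauge may be difficult for a complicated policy, although any larger gauge preserves validity. We count instances, and we have bounded the time spent exploring only in the setting of Corollary 6.

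For $p>2$, our optimality statement concerns the worst environment at a given signal. A rule that adapts to the observed variance can be faster on a quiet environment. Any such on-policy rule can run alongside our on-policy rule on the same data, each at level $\delta/2$, without changing the leading term of (8).

**Contributions:** Under the moment bounds (1) and a finite score norm, we gave a valid stopping rule for finding an ascent direction of the reward per unit time, with a nonasymptotic bound on its expected sample size. Its leading constant is optimal in the worst case for each policy and for both protocols, when the gradient and the error probability are small. The two optimal costs differ, and by choosing when to quit while it samples, a learner can beat every on-policy rule by an arbitrarily large factor.
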